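# Learning evolution operators from one trajectory: a Fredholm determinant gives the sample complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative and weakly damped systems need not mix, and their evolution operators need not be compact. We determine how well such an operator can be learned from one trajectory. The model is an arbitrary linear contraction on a Hilbert space, driven by Gaussian noise with trace-class covariance $\Sigma$. Consistent learning is always possible, but it can be exponentially slower than learning from independent data. Up to a constant factor in the error, an accuracy guaranteed by $3N$ independent input–output pairs requires $\det(I+N\Sigma)$ steps of one trajectory. When $\Sigma$ has infinite rank, $\det(I+N\Sigma)^{1+o(1)}$ steps suffice. For noise eigenvalues asymptotic to $aj^{-\alpha}$, the minimax error after $T$ steps has order $(\log T)^{1-\alpha}$, and we find its exact constant. Bounded adaptive inputs cannot improve this order. If the operator norm may exceed one by any fixed amount, uniformly consistent learning is impossible.

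## 1 Introduction

Evolution operators are often learned from a single long record, such as one run of a climate or wave simulation. Most guarantees for this task assume that the system forgets its past, so that the record behaves like a collection of independent samples. Transport and undamped waves have no such property.

Oliveira (2026) proved self-normalized error bounds for operator regression that need no mixing and allow targets that are merely bounded. These bounds depend on the realized data. That paper derives a convergence rate when the observations persistently excite a fixed finite-dimensional subspace, and points to general rates and stochastic dynamical data as next steps. This leaves a basic question: does a non-mixing, infinite-dimensional system excite itself enough to be learned, and at what rate?

**Contribution.** We answer this question for linear contractions with Gaussian noise. Theorem 3.1 gives minimax upper and lower bounds, governed by the equation $\det(I+N\Sigma)=T$, with no assumption of mixing, compactness or persistent excitation. For polynomially decaying noise spectra they match asymptotically, including the constant (Corollary 4.1). The lower bound extends to arbitrary adaptive inputs and shows that norm one is the exact threshold for uniform consistency (Theorem 4.2). Errors along a fixed output direction, the criterion used by Oliveira (2026), behave differently: they converge polynomially for every contraction (Theorem 4.3).

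**Related work.** In finite dimensions, identification does not need mixing, and orthogonal systems are learned faster than strictly stable ones (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019). These results need a trajectory longer than the dimension. In our setting orthogonal systems are the hardest.

The closest lower bounds are those of Tu et al. (2022) and Tsiamis and Pappas (2021). The former find a gap between few and many trajectories that is polynomial in the dimension. The latter obtain exponential sample complexity from directions that the noise reaches only indirectly. Our loss involves only directly excited directions, and restarts remove the difficulty.

In infinite dimensions, rates are known for independent data (Mollenhauer et al., 2022), stationary functional autoregressions (Bosq, 2000; Caponera and Panaretos, 2022; Mas and Roche, 2026), and ergodic systems (Kachaiev et al., 2026). The unit-root theory of Beare and Seo (2017) treats finite-dimensional nonstationary parts. We know of no earlier minimax rate, or uniformly consistent estimator, for the class of all contractions.

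## 2 Background and problem formulation

**Notation.** Let $\mathcal H$ be a separable, infinite-dimensional real Hilbert space. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $(v\otimes u)w=\langle u,w\rangle v$. A contraction is a linear operator of norm at most one. We write $[v_1,\dots,v_n]$ for the map $\mathbb R^n\to\mathcal H$ with these columns, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The letter $C$ denotes universal constants.

**Learning from one trajectory.** We observe $x_0,\dots,x_T$, where $x_0$ is deterministic and
$$
x_{t+1}=Fx_t+\epsilon_{t+1},\qquad \|F\|\le1,\qquad \|x_0\|\le 1. \tag{1}
$$
The unobserved $\epsilon_t$ are independent $\mathcal N(0,\Sigma)$ vectors, generating the filtration $\mathfrak F_t$. The covariance is known and normalized by $\operatorname{tr}\Sigma=1$. Fix an orthonormal basis with $\Sigma e_j=\sigma_j^2e_j$. The minimax risk is
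$$
\mathcal R_T:=\inf_{\widehat F}\ \sup_{F,\,x_0}\ \mathbb E\|(\widehat F-F)\Sigma^{1/2}\|_2^2 .
$$
This is the mean squared prediction error at a fresh input drawn from $\mathcal N(0,\Sigma)$. Define
$$
\Gamma(N):=\log\det(I+N\Sigma)=\sum_j\log(1+N\sigma_j^2),\qquad
\Gamma'(N)=\sum_j\frac{\sigma_j^2}{1+N\sigma_j^2}.
$$
We have $\Gamma(N)\ge\log(1+N)$ and $\Gamma'(N)\ge 1/(1+N)$, and $\Gamma'(N)\to0$ as $N\to\infty$.

**Independent data.** Suppose instead that we run (1) from zero for two steps, $n$ times independently. This gives pairs $(u_i,y_i)$, where $u_i\sim\mathcal N(0,\Sigma)$ and $y_i$ is $Fu_i$ plus noise. The vector $\langle u_i,e_j\rangle y_i$ has mean $\sigma_j^2Fe_j$ and total variance at most $3\sigma_j^2$. Its sample mean, divided by $\sigma_j^2+3/n$, estimates $Fe_j$ with mean squared error at most $(1+n\sigma_j^2/3)^{-1}$. Thus $n\ge 3N$ independent pairs give risk at most $\Gamma'(N)$.

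## 3 Main result

The estimator has a parameter $N\ge2$. Set $\lambda=N^{-5}$ and $n_0=\lceil N^{72}\rceil$. We use the time blocks $[n,2n)$ with $n\in\{n_0,2n_0,4n_0,\dots\}$ and $2n\le T$.

The first step removes noise. On a block, let $X=[x_n,\dots,x_{2n-1}]$ and $X_+=[x_{n+1},\dots,x_{2n}]$, and put
$$
\eta(A):=\min\{\eta\ge0:\ (X_+-AX)(X_+-AX)^*\preceq n\Sigma+\eta I\}. \tag{2}
$$
Choose a contraction $\widetilde F_n$ with $\eta(\widetilde F_n)\le1+\inf_{\|A\|\le1}\eta(A)$. For measurability, take the first such element of a fixed sequence of contractions that is dense in the strong operator topology. Set $\tilde y_t=\widetilde F_nx_t$ on the block.

The second step is weighted ridge regression over the union of the blocks:
$$
\widehat F:=\operatorname*{argmin}_{A}\ \lambda\|A\|_2^2+\sum_t t^{-1}\|\tilde y_t-Ax_t\|^2. \tag{3}
$$

**Theorem 3.1 (Sample complexity of one trajectory).** *There is a universal constant $C$ such that the following hold for every $\Sigma$ and every $N\ge2$.*

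*(i) If $\log T\le\Gamma(N)$, then $\mathcal R_T\ge\frac23\Gamma'(N)$. This remains true if $F$ is known to be orthogonal and the noise is revealed to the estimator.*

*(ii) If $\log T\ge\Gamma(N)+C\sqrt{\Gamma(N)\log N}$, then for every system (1) the estimator (3) satisfies*
$$
\mathbb E\|(\widehat F-F)e_j\|^2\le\frac{1+C/N}{1+N\sigma_j^2}\qquad\text{for all }j. \tag{4}
$$
*In particular, $\mathcal R_T\le(1+C/N)\,\Gamma'(N)$.*

The lower bound comes from computing one Gram determinant in two orders. For a random orthogonal operator, this shows that the product of the mean squared errors on any number of orthonormal inputs is essentially at least $1/T$ (Lemma B.1). The upper bound has two ingredients. The contraction constraint allows the noise to be removed at a polynomial rate (Lemma B.3). Each $e_j$ can then be approximated by a combination of observed states, built over successive time scales (Lemma B.4). The proofs are completed in Appendix C.

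## 4 Applications to operator learning

### 4.1 Convergence rates without mixing

**Corollary 4.1 (Minimax rates).** *As $T\to\infty$:*

*(a) If $\sigma_j^2\sim aj^{-\alpha}$ with $a>0$ and $\alpha>1$, then*
$$
\mathcal R_T\sim\frac a\alpha\Big(\frac{\pi}{\sin(\pi/\alpha)}\Big)^{\alpha}(\log T)^{1-\alpha}.
$$

*(b) If $\sigma_j^2\asymp e^{-\beta j}$ with $\beta>0$, then $\log\mathcal R_T\sim-\sqrt{2\beta\log T}$.*

*(c) For every $\Sigma$, $\mathcal R_T\to0$. Moreover, $\mathcal R_T=O(T^{-c})$ for some $c>0$ if and only if $\Sigma$ has finite rank.*

For example, let $\mathcal H=L^2(0,1)$ and let each $\epsilon_t$ be $\sqrt2$ times a Brownian path. Then $a=2/\pi^2$ and $\alpha=2$, so $\mathcal R_T\sim1/\log T$. Spending the same $T$ steps on independent restarts gives risk $O(T^{-1/2})$.

### 4.2 Adaptive inputs and expanding dynamics

Now let $x_{t+1}=Fx_t+u_t+\epsilon_{t+1}$, where the learner chooses $u_t\in\mathcal H$ from past observations and its own randomness.

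**Theorem 4.2 (Lower bound for adaptive designs).** *Fix an input policy and $\rho,N>0$. Let $\mathcal E$ be the supremum of $\rho^{-2(T-1)}\mathbb E\|x_{T-1}\|^2$ over $\|x_0\|\le1$ and $F=\rho O$ with $O$ orthogonal. If $\mathcal E\le\det(I+N\Sigma)$, then every estimator has worst-case risk at least $\frac23\rho^2\Gamma'(N)$ over these systems, even if it is given the noise.*

Suppose that $\|u_t\|\le b$. For $\rho=1$ we have $\mathcal E\le(1+b)^2T^2$, so the order in Corollary 4.1(a) cannot be improved. For $\rho>1$ we have $\mathcal E\le(1+\frac{1+b}{\rho-1})^2$ for all $T$, so the risk stays bounded away from zero. Hence, with bounded or no inputs, the ball $\{\|F\|\le\rho\}$ admits a uniformly consistent estimator exactly when $\rho\le1$.

The hard systems in Theorem 4.2 depend on $T$. For ordinary ridge regression, a single transport system already forces the lower bound at every $T$ (Remark B.2).

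### 4.3 Errors along a fixed output direction

**Theorem 4.3 (Polynomial rate for pairings).** *For $T\ge4$ there is an estimator $\widehat M$ such that, for every system (1) and all $v,w\in\mathcal H$,*
$$
\mathbb E\big|\langle v,\widehat Mw\rangle-\langle v,F\Sigma w\rangle\big|\le C\,T^{-1/16}\|v\|\|w\|.
$$

Thus the pairing of $F$ with a test operator $v\otimes u$, where $u\in\operatorname{Ran}\Sigma$, can be learned at a dimension-free polynomial rate. The logarithmic rate concerns recovery of the whole output $Fu$.

## 5 Discussion

Without damping, the state carries all of its past noise, and each new perturbation is seen against this growing background. Theorem 3.1 measures the resulting cost. It also shows that, in infinite dimensions, restarts can be exponentially more valuable than bounded adaptive forcing.

The results assume linear dynamics, full observation of the state, and Gaussian noise of known covariance. The lower bound is for the full class of contractions. Prior knowledge of output regularity can give faster rates, for instance by combining Theorem 4.3 with truncation. We have not optimized the exponents $72$ and $1/16$, and we do not know whether the second-order term in Theorem 3.1(ii) is necessary.

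## A Further background

This appendix collects known facts in the forms that we use.

**Lemma A.1 (Unitary dilation; Sz.-Nagy and Foias, 1970).** *For a contraction $F$ there is a unitary $U$ on a complex Hilbert space containing the complexification of $\mathcal H$ such that $F^k$ is the compression of $U^k$ for all $k\ge0$. Consequently, for every random scalar polynomial $p$ and every fixed $\|e\|\le1$,*
$$
\mathbb E\|p(F)e\|^2\le\sup_{|z|=1}\mathbb E|p(z)|^2 .
$$

The consequence follows from $\|p(F)e\|^2\le\|p(U)e\|^2=\int|p|^2d\mu_e$, where the spectral measure $\mu_e$ is deterministic.

**Lemma A.2 (Conditioning a Haar matrix; cf. Rangan et al., 2019).** *Let $U$ be Haar distributed on the orthogonal group of $\mathbb R^D$ and independent of a $\sigma$-field $\mathfrak G_0$. Let $v_t$ be $\mathfrak G_t$-measurable, $\mathfrak G_{t+1}=\mathfrak G_t\vee\sigma(Uv_t)$, and $\mathcal S_t=\operatorname{span}(v_0,\dots,v_{t-1})$. Given $\mathfrak G_t$, the restriction of $U$ to $\mathcal S_t^\perp$ is a uniformly distributed isometry onto $(U\mathcal S_t)^\perp$.*

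Indeed, by induction the conditional law is invariant under right multiplication by orthogonal maps that fix $\mathcal S_t$ pointwise.

**Lemma A.3 (Self-normalization in mean square; cf. Lai and Wei, 1982).** *Let $\phi_t\in\mathcal H$ be square integrable and $\mathfrak F_{t-1}$-measurable. Put $S_t=\sum_{s\le t}\phi_s\otimes\epsilon_s$ and $V_t=I+\sum_{s\le t}\phi_s\otimes\phi_s$. Then $\mathbb E\|V_t^{-1/2}S_t\|_2^2\le\mathbb E\log\det V_t$.*

*Proof.* Given $\mathfrak F_{t-1}$, the mean of $\|V_t^{-1/2}S_t\|_2^2$ is $\|V_t^{-1/2}S_{t-1}\|_2^2+\langle\phi_t,V_t^{-1}\phi_t\rangle$. This is at most $\|V_{t-1}^{-1/2}S_{t-1}\|_2^2+\log(\det V_t/\det V_{t-1})$. Take expectations and iterate. ∎

For $p(z)=\sum_lp_lz^l$, write $p_{\ge q}(z)=\sum_{l\ge q}p_lz^l$.

**Lemma A.4 (Two polynomial inequalities).**

*(a) If $g\sim\mathcal N(0,1)$ and $p$ has degree at most $d$, then $\mathbb E\,g^2|p(g)|^2\le4(d+1)\,\mathbb E|p(g)|^2$.*

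*(b) Let $p$ be a random polynomial with $\sup_{|z|=1}\mathbb E|p(z)|^2\le v$. Then $\sum_{q=1}^n\mathbb E|p_{\ge q}(z)|^2\le13nv$ for $|z|=1$ and $n\ge1$.*

*Proof.* Part (a) follows from the recurrence $gH_k=\sqrt{k+1}H_{k+1}+\sqrt kH_{k-1}$ for orthonormal Hermite polynomials.

Part (b) is the classical strong summability argument. The partial sums $s_q$ of $p$ satisfy $\sum_{q\ge0}s_q(z)w^q=p(wz)/(1-w)$. By subharmonicity, $\mathbb E|p|^2\le v$ throughout the disc. Parseval's identity on the circle $|w|^2=n/(n+1)$ therefore gives $\sum_{q<n}\mathbb E|s_q(z)|^2\le e(n+1)v$. Now use $p_{\ge q}=p-s_{q-1}$. ∎

## B Auxiliary results

### B.1 A product inequality for the errors

**Lemma B.1.** *In the setting of Theorem 4.2, suppose $\mathcal E<\infty$, and fix $m\ge1$ and $\delta>0$. There are a unit vector $x_0$, a prior on $O$, and numbers $\kappa_1,\dots,\kappa_m\in(0,1]$ such that*
$$
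\sum_{j\le m}\log(1/\kappa_j)\le\log\mathcal E+\delta,
$$
*and every estimator, even one given the noise, satisfies $\mathbb E\|(\widehat F-F)e_j\|^2\ge\rho^2\kappa_j$ under this prior for all $j\le m$.*

*Proof.* Take $D>2T+m+2$. Let $O$ act as a Haar orthogonal matrix $U$ on $\mathcal H_D=\operatorname{span}(e_1,\dots,e_D)$ and as the identity on its complement. Put $x_0=e_{m+1}$ and $\mathcal K=\operatorname{span}(e_1,\dots,e_m)$. A bar denotes projection onto $\mathcal H_D$, and complements below are taken in $\mathcal H_D$.

Let $\mathfrak G_0$ be generated by all the noise and all the learner's randomness. Apply Lemma A.2 with $v_t=\bar x_t$, noting that $x_t$ and $u_t$ are $\mathfrak G_t$-measurable. Define
$$
d_t=\operatorname{dist}(\bar x_t,\mathcal S_t),\qquad \tilde d_t=\operatorname{dist}(\bar x_t,\mathcal S_t+\mathcal K).
$$
Then $d_0=\tilde d_0=1$. For $t\le T-2$ we can write $\bar x_{t+1}=b_t+\rho d_t\omega_t$, where $b_t$ is $\mathfrak G_t$-measurable and $\omega_t$ is conditionally uniform on the unit sphere of $(U\mathcal S_t)^\perp$. The space $\mathcal W_t=\mathcal S_{t+1}+\mathcal K+\mathbb Rb_t$ is $\mathfrak G_t$-measurable and has dimension at most $T+m$. With $\beta_t=\operatorname{dist}(\omega_t,\mathcal W_t)^2$,
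$$
\tilde d_{t+1}^{\,2}\ge\rho^2\beta_t\,d_t^2. \tag{5}
$$
The variable $\beta_t$ is at least the squared norm of the projection of $\omega_t$ onto $\mathcal W_t^\perp\cap(U\mathcal S_t)^\perp$. The inverse moment of the beta distribution gives
$$
\mathbb E\,\beta_t^{-1}\le\frac{D-t-2}{D-t-2-T-m}.
$$
By induction, all the distances are positive almost surely. For $D$ large enough, Jensen's inequality gives $\sum_t\mathbb E\log\beta_t\ge-\delta$.

Let $\Pi$ be the projection onto $\mathcal S_T^\perp$, and let $K=(\langle e_i,\Pi e_j\rangle)_{i,j\le m}$. Compute the Gram determinant of $e_1,\dots,e_m,\bar x_0,\dots,\bar x_{T-1}$ twice, once with the $e_j$ first and once with the states first. This gives $\prod_t\tilde d_t^{\,2}=\det K\cdot\prod_td_t^2$. By (5), the ratio telescopes:
$$
\det K\ge\frac{\rho^{2(T-1)}}{\|x_{T-1}\|^2}\prod_{t=0}^{T-2}\beta_t .
$$
Set $\kappa_j=\mathbb EK_{jj}$. The inequalities of Jensen and Hadamard yield
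$$
\sum_j\log\kappa_j\ge\mathbb E\log\det K\ge-\log\mathcal E-\delta .
$$

Finally, every estimator is $\mathfrak G_T$-measurable. Given $\mathfrak G_T$, the vector $Fe_j$ is a known vector plus $\rho U\Pi e_j$. The latter has conditional mean zero and squared norm $\rho^2K_{jj}$, which proves the error bound. ∎

**Remark B.2 (Transport).** Let $F$ be the right shift by one on $L^2(0,\infty)$. Let the noise be supported in $(0,1)$, and let $x_0\in\ker\Sigma$ be a unit vector also supported there. Then $F^*F=I$, $F^*x_0=0$ and $F^*x_{t+1}=x_t$. Let $\mathcal K$ be spanned by finitely many $e_j$ with $\sigma_j>0$, so that $F^*\mathcal K=0$. Applying $F^*$ gives $\tilde d_{t+1}\ge d_t$, with no projection onto $\mathcal H_D$. Hence $\det K\ge\|x_{T-1}\|^{-2}$ on every path.

If an estimator has range in $\operatorname{span}(x_0,\dots,x_T)$, as ordinary ridge regression does, then $\|(\widehat F-F)e_j\|^2\ge\|F^*\widehat Fe_j-e_j\|^2\ge K_{jj}$. The argument in C.1 then gives the bound of Theorem 3.1(i) for this estimator on this fixed system.

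### B.2 Removing the noise

**Lemma B.3.** *For every $n\ge1$, the contraction $\widetilde F_n$ chosen after (2) satisfies $\mathbb E\|(\widetilde F_n-F)X\|^2\le Cn^{7/8}$.*

*Proof.* Write $\Delta=\widetilde F_n-F$, $G=\Delta X$ and $\Xi=[\epsilon_{n+1},\dots,\epsilon_{2n}]$. Put $\eta_0=1+\|\Xi\Xi^*-n\Sigma\|$. Since $\mathbb E\|\epsilon_t\|^4\le3$, we have $\mathbb E\eta_0\le1+\sqrt{3n}$.

By (2), both $\Xi\Xi^*$ and $(\Xi-G)(\Xi-G)^*$ are bounded above by $n\Sigma+\eta_0I$, which is in turn bounded by $\Xi\Xi^*+2\eta_0I$. Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $n^{-1/2}$, and let $Q=I-P$. Then $\operatorname{rank}P\le\sqrt n$, and
$$
\|G\|^2\le2\eta_0+2\|G\Xi^*\|,\qquad \|QG\|^2\le4(\sqrt n+\eta_0). \tag{6}
$$

We next use the contraction constraint. Let
$$
J=I-F^*QF=(I-F^*F)+F^*PF\succeq0 .
$$
For every $y\in\mathcal H$ we have $\|PFy\|^2\le\langle y,Jy\rangle$, and
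$$
\|P\widetilde F_ny\|^2\le\|y\|^2-\|QFy+Q\Delta y\|^2\le\langle y,Jy\rangle+2\|y\|\|Q\Delta y\|.
$$
Together with $\|Q\Delta y\|\le2\|y\|$, these bounds give
$$
\|\Delta y\|^2\le4\langle y,Jy\rangle+6\|y\|\|Q\Delta y\|. \tag{7}
$$

Define $\Phi=(n^{-5/4}I+n^{-1/4}J)^{1/2}X$ and $Y=(I+\Phi^*\Phi)^{-1}\Xi^*$. Direct calculation shows that
$$
Z:=\|(I+\Phi\Phi^*)^{-1/2}\Phi\Xi^*\|_2^2=\|\Xi^*-Y\|_2^2+\|\Phi Y\|_2^2 .
$$
The identity $\mathbb E\|x_{t+1}\|^2=\mathbb E\|Fx_t\|^2+1$ gives $\mathbb E\|X\|_2^2\le2n^2$. By telescoping, it also gives $\mathbb E\operatorname{tr}X^*(I-F^*F)X\le2n+1$.

Apply Lemma A.3. In $\log\det(I+\Phi^*\Phi)$, bound the contribution of $F^*PF$ using its rank, and the other two contributions by their traces. We obtain
$$
\mathbb EZ\le2n^{3/4}+n^{-1/4}(2n+1)+\sqrt n\log(1+2n^2)\le Cn^{3/4}.
$$

Now apply (7) to $y=XYe_i$ and sum over $i$. We have $\|J^{1/2}XY\|_2^2\le n^{1/4}Z$, $\|XY\|_2^2\le n^{5/4}Z$ and $\|Y\|_2\le\|\Xi\|_2$. Therefore
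$$
\|GY\|_2^2\le4n^{1/4}Z+6n^{5/8}Z^{1/2}\|QG\|\,\|\Xi\|_2 .
$$
By Hölder's inequality and (6),
$$
\mathbb E\|GY\|_2\le Cn^{1/2}+Cn^{5/16}\big(n^{3/4}\cdot n^{1/2}\cdot n\big)^{1/4}\le Cn^{7/8}.
$$
Finally, $\|G\Xi^*\|\le\|G\|Z^{1/2}+\|GY\|_2$. Substituting in (6) gives $\|G\|^2\le4(\eta_0+Z+\|GY\|_2)$, and the lemma follows. ∎

### B.3 Excitation over many time scales

**Lemma B.4.** *Let $N\ge2$ and $n_0\ge1$. There is a deterministic integer*
$$
n_*\le n_0\exp\big(\Gamma(N)+C\sqrt{\Gamma(N)\log N}\big)
$$
*such that, for each $j$, there are real random coefficients $(c_t)_{n_0<t\le n_*}$ satisfying, for every system (1),*
$$
\Big\|e_j-\sum_tc_tx_t\Big\|_{L^2}\le\frac1{\sqrt{1+N\sigma_j^2}}+\sqrt{\frac N{n_0}},\qquad \sum_tt\,\mathbb Ec_t^2\le2N .
$$

The coefficients depend on the unobserved noise and are used only in the analysis. The construction repeatedly correlates a residual with fresh data, as in the decorrelation method of Deshpande et al. (2018). Here the residual is a polynomial in the lag variable.

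*Proof.* Write $\epsilon_t=\sum_i\sigma_ig_t^ie_i$ with independent standard normal $g_t^i$, and put $\xi_t(z)=\sum_{r=1}^tz^{t-r}\epsilon_r$. For a random $\mathcal H$-valued polynomial $f(z)=\sum_lf_lz^l$ with coordinate polynomials $f^i$, define
$$
v_i(f)=\sup_{|z|=1}\mathbb E|f^i(z)|^2,\qquad \Psi_M(f)=\sum_i\frac{v_i(f)}{1+M\sigma_i^2}.
$$
Start with the constant polynomial $f=e_j$, at time $n=n_0$ and level $M=N$. Each stage subtracts multiples of the $\xi_t$ from $f$ and lowers $M$, without increasing $\Psi_M(f)$.

*Step 1: one stage.* Suppose that $f$ is $\mathfrak F_n$-measurable and has degree at most $n$. Let $0\le M'<M$ be the next level. For an integer $n'>n$ chosen below, set
$$
h=\sum_{n<s\le n'}\frac1s,\qquad B=\frac{M-M'}h(I+M\Sigma)^{-1},\qquad Be_i=b_ie_i .
$$
Let $n_+=n'+n$. With $f_l=0$ outside $0\le l\le n$, define
$$
c_t=\sum_{n<s\le n'}\frac{\langle Bf_{t-s},\epsilon_s\rangle}s\quad(n<t\le n_+),\qquad f_+=f-\sum_{n<t\le n_+}c_t\xi_t .
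$$
Then $f_+$ is $\mathfrak F_{n_+}$-measurable and has degree at most $n_+$. The next stage starts from $(f_+,n_+,M')$. In coordinates,
$$
f^i(z)-f_+^i(z)=\sigma_i\sum_k\sigma_kb_k\sum_{n<s\le n'}\ \sum_{r=1}^{s+n}\frac{z^{s-r}}s\,f^k_{\ge r-s}(z)\,g_r^ig_s^k . \tag{8}
$$

*Step 2: second moments.* Fix $|z|=1$. Write $v_k=v_k(f)$ and $W=\sum_k\sigma_k^2b_k^2v_k$. Given $\mathfrak F_n$, the mean of (8) is $hb_i\sigma_i^2f^i(z)$. The terms with $r>n$ are quadratic in the fresh noise, while those with $r\le n$ are linear in it. These two parts are therefore conditionally uncorrelated.

In the quadratic part, the terms with different $k$ are conditionally uncorrelated. A form $\sum_{r,s}a_{rs}g_r^ig_s^k$ has variance at most $(1+\mathbf 1_{i=k})\sum|a_{rs}|^2$. For each $s$, Lemma A.4(b) gives $\sum_{n<r\le s+n}\mathbb E|f^k_{\ge r-s}(z)|^2\le(s+13n)v_k$. Since $\sum_{s>n}s^{-2}\le1/n$, the expected conditional variance of this part is at most
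$$
(h+13)\,\sigma_i^2\,(W+\sigma_i^2b_i^2v_i).
$$

The linear part has second moment at most
$$
\frac{\sigma_i^2}n\sum_k\sigma_k^2b_k^2\,\mathbb E|\gamma f^k(z)|^2,\qquad \gamma:=\sum_{r\le n}z^{-r}g_r^i .
$$
Here $\gamma$ and $f$ are dependent. To handle this, let $n_0<\dots<n_p=n$ be the starting times of the stages so far, and put $n_{-1}=0$. By construction, $n_{q+1}\ge2n_q$.

By (8), a stage produces a polynomial of degree at most two in its own noise, and raises the degree in each older noise block by at most one. So $f$ has degree at most $p-q+2$ in the noise from $(n_{q-1},n_q]$. Split $\gamma$ over these blocks. Apply Lemma A.4(a) to the real and imaginary parts of each piece, conditioning on the component of the noise independent of that part. This gives
$$
\|\gamma f^k(z)\|_{L^2}\le\sum_{q=0}^p2\sqrt{(p-q+3)\,n_q\,v_k}\le C\sqrt{nv_k}.
$$
The linear part therefore contributes at most $C\sigma_i^2W$. Altogether, for a universal $C_0\ge1$,
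$$
v_i(f_+)\le(1-hb_i\sigma_i^2)^2v_i+(h+C_0)\,\sigma_i^2\,(W+\sigma_i^2b_i^2v_i). \tag{9}
$$

*Step 3: the potential does not increase.* Let $\Lambda(M)=\Gamma(M)+\log(1+M)$. Choose the smallest $n'$ for which
$$
h\ge h_0:=C_0+(M-M')\Lambda'(M').
$$
Then $(h+C_0)\Lambda'(M')\le h^2/(M-M')$. We also have
$$
1-hb_i\sigma_i^2=\frac{1+M'\sigma_i^2}{1+M\sigma_i^2},\qquad \frac{\sigma_i^2}{1+M'\sigma_i^2}\le\frac1{1+M'} .
$$
Divide (9) by $1+M'\sigma_i^2$ and sum over $i$:
$$
\begin{aligned}
\Psi_{M'}(f_+)&\le\sum_iv_i\Big[\frac{(1-hb_i\sigma_i^2)^2}{1+M'\sigma_i^2}+(h+C_0)\Lambda'(M')\sigma_i^2b_i^2\Big]\\
&\le\sum_iv_i\,\frac{1+M'\sigma_i^2+(M-M')\sigma_i^2}{(1+M\sigma_i^2)^2}=\Psi_M(f).
\end{aligned} \tag{10}
$$

*Step 4: total time.* Minimality of $n'$ gives $n'\le(n+1)e^{h_0}$, so $n_+\le3ne^{h_0}$. Put $\ell=\log(1+N)$ and $L=\lceil\sqrt{\Gamma(N)\ell}\,\rceil\ge\ell$. Use $L$ stages, each dividing $1+M$ by $\theta=e^{\ell/L}\le1+2\ell/L$. The last level is zero.

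Since $\sigma_i^2\le1$, we have $\Lambda'(M')\le\theta\Lambda'(M)$ in each stage. By concavity, $(M-M')\Lambda'(M')\le\theta(\Lambda(M)-\Lambda(M'))$. The final time $n_*$ therefore satisfies
$$
\log\frac{n_*}{n_0}\le L(C_0+\log3)+\Big(1+\frac{2\ell}L\Big)(\Gamma(N)+\ell)\le\Gamma(N)+C\sqrt{\Gamma(N)\log N}.
$$

*Step 5: size of the coefficients.* By (10), $\Psi_M(f)\le1$ in every stage. Hence $W\le(M-M')/h^2$. Parseval's identity and $h\ge1$ give, for one stage,
$$
\sum_tt\,\mathbb Ec_t^2=\sum_{s,l}\frac{s+l}{s^2}\,\mathbb E\|\Sigma^{1/2}Bf_l\|^2\le2hW\le2(M-M').
$$
These bounds sum to $2N$.

The contribution of one stage to $c(z):=\sum_tc_tz^t$ is $\sum_{s,k}s^{-1}z^s\sigma_kb_kf^k(z)g_s^k$. It has mean zero given $\mathfrak F_n$, and its second moment is at most $W/n$ on $|z|=1$. Summing over the stages gives $\sup_{|z|=1}\mathbb E|c(z)|^2\le N/n_0$.

*Step 6: return to the dynamics.* Let $f$ now be the final polynomial. By (10), $\sum_iv_i(f)\le(1+N\sigma_j^2)^{-1}$. Since $x_t=F^tx_0+\sum_{r\le t}F^{t-r}\epsilon_r$,
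$$
e_j-\sum_tc_tx_t=\sum_if^i(F)e_i-c(F)x_0 .
$$
Replace every $g_t^i$ by $\tau_ig_t^i$, for fixed signs $\tau_i$. This preserves the law of the noise and, by induction in (8), replaces $f^i$ by $\tau_i\tau_jf^i$. So a product of a coefficient of $f^i$ and a coefficient of $f^k$ has mean zero whenever $i\ne k$. Lemma A.1 now gives
$$
\mathbb E\Big\|\sum_if^i(F)e_i\Big\|^2=\sum_i\mathbb E\|f^i(F)e_i\|^2\le\frac1{1+N\sigma_j^2},\qquad \mathbb E\|c(F)x_0\|^2\le\frac N{n_0}.
$$
The triangle inequality completes the proof. ∎

## C Proofs of main theorems

### C.1 Proof of Theorems 3.1(i) and 4.2

For $y\ge0$ and $0<\kappa\le1$,
$$
y\kappa+\tfrac13\log(1/\kappa)\ge\tfrac13\log(1+y)+\tfrac23\,\frac y{1+y}. \tag{11}
$$
If $y\le1/3$, the minimum of the left side over $\kappa$ is $y$, and (11) is clear. Otherwise the minimum is $\frac13(1+\log3y)$. With $q=y/(1+y)\in[\frac14,1]$, the claim becomes $1+\log3q\ge2q$. This holds at both endpoints, and hence throughout by concavity.

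Take the numbers $\kappa_j$ from Lemma B.1, and sum (11) with $y=N\sigma_j^2$:
$$
\sum_{j\le m}\sigma_j^2\kappa_j\ge\frac23\sum_{j\le m}\frac{\sigma_j^2}{1+N\sigma_j^2}+\frac1{3N}\Big(\sum_{j\le m}\log(1+N\sigma_j^2)-\log\mathcal E-\delta\Big).
$$
The worst-case risk is at least $\rho^2$ times the left side. Letting $m\to\infty$ and $\delta\to0$ proves Theorem 4.2. With $\rho=1$ and no inputs we have $\mathcal E=T$, which gives Theorem 3.1(i). ∎

### C.2 Proof of Theorem 3.1(ii)

Since $\log N\le\Gamma(N)$, the hypothesis with $C$ large ensures $T\ge2n_*$, where $n_*$ comes from Lemma B.4. The blocks therefore cover $(n_0,n_*]$.

Let $X$ now have columns $x_t/\sqrt t$ over all the blocks, and let $G$ have columns $(\tilde y_t-Fx_t)/\sqrt t$. With $V=\lambda I+XX^*$, the solution of (3) is $\widehat F=(FX+G)X^*V^{-1}$. Hence
$$
\widehat F-F=GX^*V^{-1}-\lambda FV^{-1}.
$$
Summing Lemma B.3 over the blocks gives $\mathbb E\|G\|^2\le Cn_0^{-1/8}\le CN^{-9}$. Also $\|X^*V^{-1}\|\le\lambda^{-1/2}$. The first term therefore has $L^2$ norm at most $CN^{-2}$.

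For the second term, the variational formula for ridge regression gives
$$
\|\lambda FV^{-1}e_j\|^2\le\lambda\langle e_j,V^{-1}e_j\rangle=\min_c\Big\{\Big\|e_j-\sum_tc_tx_t\Big\|^2+\lambda\sum_ttc_t^2\Big\}.
$$
Insert the coefficients of Lemma B.4. Since $\lambda N=N^{-4}$ and $N/n_0\le N^{-4}$, we obtain
$$
\|(\widehat F-F)e_j\|_{L^2}\le(1+N\sigma_j^2)^{-1/2}+CN^{-2}.
$$
Squaring and using $1+N\sigma_j^2\le2N$ proves (4). Multiplying (4) by $\sigma_j^2$ and summing gives the risk bound. ∎

### C.3 Proof of Corollary 4.1

For (a), comparison of the sums with integrals gives
$$
\Gamma(N)\sim\frac\pi{\sin(\pi/\alpha)}(aN)^{1/\alpha},\qquad N\Gamma'(N)\sim\frac{\Gamma(N)}\alpha .
$$
Choose $N$ to give equality in the hypothesis of Theorem 3.1(ii). Then $\Gamma(N)\sim\log T$, and $\Gamma'(N)$ is asymptotic to the claimed expression. This proves the upper bound.

For the lower bound, apply Lemma B.1 with $\rho=1$, no inputs, $\delta=1$ and $m=\lceil N\rceil$. Let $\bar\kappa_j$ be the right side of (4). Since the lemma applies to the estimator (3), we have $\kappa_j\le\bar\kappa_j$. Moreover,
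$$
N\sum_{j>m}\sigma_j^2=O(N^{2-\alpha})=o(N^{1/\alpha}).
$$
It follows that
$$
\sum_{j\le m}\log\frac{\bar\kappa_j}{\kappa_j}\le\log T+O(1)-\sum_{j\le m}\log(1+N\sigma_j^2)=o(\log T),
$$
and each term on the left is nonnegative. Use $\bar\kappa_j-\kappa_j\le\bar\kappa_j\log(\bar\kappa_j/\kappa_j)$ and $\sigma_j^2\bar\kappa_j\le C/N$ to get
$$
\mathcal R_T\ge\sum_{j\le m}\sigma_j^2\kappa_j\ge\sum_{j\le m}\sigma_j^2\bar\kappa_j-\frac{o(\log T)}N=(1-o(1))\,\Gamma'(N).
$$

For (b), we have $\Gamma(N)\sim(\log N)^2/(2\beta)$ and $\Gamma'(N)=N^{-1+o(1)}$. Each part of Theorem 3.1 then applies with some $N$ satisfying $\log N\sim\sqrt{2\beta\log T}$.

For (c), consistency follows from Theorem 3.1(ii) and $\Gamma'(N)\to0$. If $\Sigma$ has rank $r$, then $\Gamma(N)\le r\log(1+N)$ and $\Gamma'(N)\le r/N$, so we may take $N$ to be a positive power of $T$. If the rank is infinite, then $\Gamma(N)/\log N\to\infty$. The solution of $\Gamma(N)=\log T$ is then $N=T^{o(1)}$, and $\mathcal R_T\ge\frac23(1+N)^{-1}=T^{-o(1)}$. ∎

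### C.4 Proof of Theorem 4.3

We subtract a prediction based on earlier states and correlate the remainder with the recovered noise. The subtraction is similar to the prefiltering of Simchowitz et al. (2019). It uses the gradient-descent bound of Cesa-Bianchi et al. (1996), which we rederive.

Let $n$ be the largest even integer with $2n\le T$. All sums run over $t\in\{n+1,n+3,\dots,2n-1\}$. Starting from $A_{n+1}=0$, set
$$
r_t=x_{t+1}-A_tx_{t-1},\qquad A_{t+2}=A_t+\frac{r_t\otimes x_{t-1}}{n+\|x_{t-1}\|^2},
$$
$$
\tilde\epsilon_t=x_t-\widetilde F_nx_{t-1},\qquad \widehat M=\frac2n\sum_tr_t\otimes\tilde\epsilon_t .
$$
Fix a unit vector $v$, and let $a_t=(F^2-A_t)^*v$. Then $\langle v,r_t\rangle=p_t+\zeta_t$, where $p_t=\langle a_t,x_{t-1}\rangle$ is $\mathfrak F_{t-1}$-measurable and $\zeta_t=\langle v,F\epsilon_t+\epsilon_{t+1}\rangle$. Expanding the update gives
$$
\|a_{t+2}\|^2\le\|a_t\|^2-\frac{p_t^2-\zeta_t^2}{n+\|x_{t-1}\|^2}.
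$$
Since $\|a_{n+1}\|\le1$, summation yields
$$
\sum_tp_t^2\le\Big(n+\max_{s\le2n}\|x_s\|^2\Big)\Big(1+\frac1n\sum_t\zeta_t^2\Big).
$$
With the dilation $U$ of Lemma A.1, $\|x_s\|\le\|x_0+\sum_{r\le s}U^{-r}\epsilon_r\|$. Doob's inequality for this Gaussian martingale gives $\mathbb E\max_{s\le2n}\|x_s\|^4\le Cn^2$. By Cauchy–Schwarz, $\mathbb E\sum_t(p_t^2+\zeta_t^2)\le Cn$.

Finally,
$$
(\widehat M-F\Sigma)^*v=\frac2n\sum_t(p_t+\zeta_t)(\tilde\epsilon_t-\epsilon_t)+\frac2n\sum_tp_t\epsilon_t+\frac2n\sum_t(\zeta_t\epsilon_t-\Sigma F^*v).
$$
The vectors $\epsilon_t-\tilde\epsilon_t$ are columns of the operator bounded in Lemma B.3. So the first term has expected norm at most $Cn^{-1}n^{7/16}n^{1/2}=Cn^{-1/16}$. The other two terms are sums of martingale differences, and each has $L^2$ norm at most $Cn^{-1/2}$. Pairing with $w$ and using $n\ge T/4$ completes the proof. ∎
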